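# Sharp Dimension Limits for Approximate Newton Methods with Continuous Iteration Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Newton methods of Xu and Chang converge superlinearly to a semismooth zero at which the Clarke generalized Jacobian is nonsingular. We determine when this assumption can be weakened to Lipschitz invertibility or to BD-regularity, if the iteration matrix is to be a continuous function of the current point away from the zero. At a BD-regular semismooth zero, a locally convergent iteration with continuous nonsingular matrices exists if and only if the index of the zero lies in an explicit set. This is no restriction exactly in dimensions 1, 2, 4, and 8. Under Lipschitz invertibility, consider matrices from the ε-generalized Jacobian, with ε of smaller order than the error. Every choice gives superlinear convergence in dimensions 1 and 2, and a suitable continuous choice does so in dimension 3. In each higher dimension, we construct a piecewise linear homeomorphism for which every continuous choice is singular at points arbitrarily near the zero.

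**Key Words.** Semismooth equations, approximate Newton methods, ε-generalized Jacobians, continuous selections, topological degree.

## 1. Introduction

Let $F:R^n\to R^n$ be locally Lipschitz continuous, and let $x^*$ be a solution of

$$F(x)=0 \tag{1}$$

at which $F$ is semismooth. Our subject is the iteration

$$x_{k+1}=x_k-J(x_k)^{-1}F(x_k). \tag{2}$$

Three regularity conditions are customary for (1), each weaker than the one before:

- (R1) every matrix of the Clarke generalized Jacobian $\partial F(x^*)$ (Ref. 1) is nonsingular;
- (R2) $F$ has a Lipschitz inverse near $x^*$;
- (R3) every limit of Jacobians $\nabla F(x_i)$, $x_i\to x^*$, is nonsingular (BD-regularity).

Qi and Sun (Ref. 2) proved superlinear convergence under (R1) for $J(x)\in\partial F(x)$. Qi (Ref. 3) showed that (R3) suffices if $J(x)$ is a limit of Jacobians. These matrices jump at the kinks of $F$.

Xu and Chang (Ref. 4) replaced them by consistent approximations, or by elements of an ε-generalized Jacobian $\partial_\epsilon F(x)$ with $\epsilon=o(\|x-x^*\|)$. They gave two explicit formulas: a matrix of difference quotients and the Jacobian of an average of $F$ over a cube. With a continuously chosen radius, both are continuous in $x\ne x^*$. Their theorems assume (R1), and the smoothing method of Chen, Qi, and Sun (Ref. 5) also needs a whole convex set of matrices to be nonsingular. One may ask whether a better formula would recover the weaker assumptions.

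Kummer (Ref. 6) gave a planar homeomorphism satisfying (R2) but not (R1). Such an example shows that some choices of matrix are singular, but leaves open whether they can be avoided. Gowda (Ref. 7) used the index of a zero to characterize invertibility of semismooth mappings. Kondo and Tanaka (Ref. 8) smoothed mappings between manifolds under (R1), and noted that exotic spheres prevent some bi-Lipschitz homeomorphisms from being approximated by diffeomorphisms. Campbell, D'Onofrio, and Vítek (Ref. 9) approximated piecewise affine homeomorphisms by diffeomorphisms in dimensions 3 and 4, without requiring the new Jacobians to lie in the convex hull of the old ones. None of these results decides whether (2) can work with a continuous $J$.

The following table answers the question. Each entry lists exactly those $n$ for which the matrices named above it satisfy the one-step superlinear estimate (5) below, for every semismooth $F$ with the given regularity.

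| | Every choice from $\partial_\epsilon F(x)$ | Some continuous choice from $\partial_\epsilon F(x)$ | Some continuous $J$ |
|---|---|---|---|
| (R1) | all $n$ | all $n$ | all $n$ |
| (R2) | $n\le2$ | $n\le3$ | all $n$ |
| (R3) | $n=1$ | $n=1$ | $n=1,2,4,8$ |

Here $\epsilon=E(\|x-x^*\|)$, where $E$ is any positive continuous function with $E(t)=o(t)$. The first row follows from Ref. 4. Every failure occurs for a piecewise linear $F$. The negative results concern iterations without memory which are to work from every nearby starting point.

Section 2 treats arbitrary continuous matrices and proves the last column. The use of degree to rule out a continuous choice follows an idea from feedback stabilization (Brockett, Ref. 10). Section 3 proves the other two columns, and its main result is the counterexample in four variables. Section 4 contains further examples.

## 2. General Continuous Iteration Matrices

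**2.1. Notation.** We take $x^*=0$. Norms are Euclidean or induced by the Euclidean norm, $S^{n-1}$ is the unit sphere, and $e_j$ is the $j$th unit vector. The set of limits of $\nabla F(x_i)$, $x_i\to x$, is $\partial_BF(x)$, so that $\partial F(x)=\operatorname{conv}\partial_BF(x)$. The ε-generalized Jacobian is the compact convex set

$$\partial_\epsilon F(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\epsilon}\partial F(y).$$

For $n\ge2$ and continuous $u:S^{n-1}\to R^n\setminus\{0\}$, we write $\deg u$ for the degree of $u/\|u\|$. If $0$ is an isolated zero of a continuous mapping $f$, its index $\iota(f)$ is the degree of $h\mapsto f(\rho h)$ for small $\rho>0$.

**2.2. Basics.** Throughout, $F$ is semismooth at $0$. We use this in the following form (Ref. 2): the directional derivative $H=F'(0,\cdot)$ exists and is Lipschitz continuous, and

$$F(x)-H(x)=o(\|x\|),\qquad \max_{V\in\partial F(x)}\|Vx-F(x)\|=o(\|x\|). \tag{3}$$

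Every positively homogeneous Lipschitz mapping satisfies (3), by Euler's identity.

Under (R3), the matrices of $\partial_BF(x)$ have uniformly bounded inverses near $0$. Hence (3) gives $\|F(x)\|\ge c\|x\|$ there, for some $c>0$. Condition (R2) means that, for some $L$ and all $x,y$ in a ball about $0$,

$$L^{-1}\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|. \tag{4}$$

In that ball, $|\det\nabla F|\ge L^{-n}$. The sign of the determinant is constant, since it equals the local degree of a homeomorphism.

**Definition 2.1.** A matrix function $J$, defined on a punctured ball about $0$, is *superlinear* if it is nonsingular for all small $x\neq0$ and

$$x-J(x)^{-1}F(x)=o(\|x\|). \tag{5}$$

A *radius function* is a continuous $E:(0,\infty)\to(0,\infty)$ with $E(t)/t\to0$ as $t\to0$. We call $J$ an *$E$-selection* if $J(x)\in\partial_{E(\|x\|)}F(x)$.

Estimate (5) is the one on which the convergence theorems of Ref. 4 rest. Continuous $E$-selections always exist: take the mean of $\nabla F$ over the cube with center $x$ and half-side $E(\|x\|)/\sqrt n$. The next lemma is a form of Lemma 3.2 of Ref. 4.

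**Lemma 2.1.** For every radius function $E$,

$$\max\{\|Ux-F(x)\|:U\in\partial_{E(\|x\|)}F(x)\}=o(\|x\|).$$

In particular, an $E$-selection with bounded inverses near $0$ is superlinear.

**Proof.** For $V\in\partial F(y)$ with $\|y-x\|\le E(\|x\|)$, write

$$Vx-F(x)=[Vy-F(y)]+V(x-y)+[F(y)-F(x)].$$

Each term is uniformly $o(\|x\|)$, and the estimate passes to convex combinations. □

**2.3. Index Criterion.** For $n\ge2$, define

$$\mathcal I_n=\begin{cases}\text{all integers},&n=2,4,8,\\ \text{the odd integers},&n\text{ even},\ n\ne2,4,8,\\ \{-1,1\},&n\text{ odd}.\end{cases}$$

We use three classical facts.

- Maps of $S^{n-1}$ into itself with equal degrees are homotopic (Hopf's theorem).
- For $n\ge2$, the sphere $S^{n-1}$ has $n-1$ pointwise independent continuous tangent fields if and only if $n=2,4,8$ (Refs. 11–12).
- Let $T$ be continuous near $0$ with $T(0)=0$. If $p$ is prime and $0$ is an isolated fixed point of the iterate $T^p$, then $\iota(\mathrm{id}-T^p)\equiv\iota(\mathrm{id}-T)\pmod p$ (see Ref. 13).

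The following lemma is classical in substance. We prove it in the form needed here.

**Lemma 2.2.** Let $n\ge2$, and let $u,v:S^{n-1}\to R^n\setminus\{0\}$ be continuous with $\deg u=1$. There is a continuous nonsingular matrix function $Q$ with $Qu=v$ if and only if $\deg v\in\mathcal I_n$.

**Proof.** Consider first functions $Q$ with $\det Q>0$, and put $m(Q)=\deg(Qe_1)$. For every continuous nonvanishing $w$,

$$\deg(Qw)=m(Q)+\deg w. \tag{6}$$

To see this, deform $Q$ to equal $I$ on the upper hemisphere, and deform $w$ to equal $e_1$ on the lower one. Then $Qw$ equals $w$ above the equator, $Qe_1$ below it, and $e_1$ on it, so the degrees add. By (6), the values $m(Q)$ form a subgroup $M$ of the integers.

If $\deg(Qw)=\deg v$, then $Q$ can be modified so that $Qw=v$. Indeed, Hopf's theorem gives continuous maps $v_0=Qw,v_1,\dots,v_N=v$ with $v_j^Tv_{j+1}>0$ everywhere. The matrix

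$$I+(v_{j+1}-v_j)v_j^T/\|v_j\|^2$$

has positive determinant and sends $v_j$ to $v_{j+1}$. Multiply $Q$ by these matrices in turn.

Taking $w=e_1$, we see that $1\in M$ if and only if some $Q(h)$ has first column $h$. Projecting the other columns onto $h^\perp$, this is equivalent to the existence of $n-1$ independent tangent fields, that is, to $n=2,4,8$.

If $n$ is even, let $Q(h)=D(I-2hh^T)$, with $D$ a fixed reflection. Then $Q(h)h=-Dh$ has degree $-1$, so $-2\in M$. If $n$ is odd, the homotopy $Q(e_1\cos\theta+e_2\sin\theta)$ from $Qe_1$ to $-Qe_1$ gives $m(Q)=-m(Q)$, so $M=\{0\}$.

The attainable degrees are therefore $1+M$ when $\det Q>0$. Multiplication by $D$ shows that they are $-(1+M)$ when $\det Q<0$. The union is $\mathcal I_n$. □

We call (2) *locally convergent* if, for every $\eta>0$, there is $\delta>0$ such that the iterates from any $\|x_0\|\le\delta$ are defined, have norm at most $\eta$, and tend to $0$. An iterate that reaches $0$ stays there. No rate is required.

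**Theorem 2.1.** Let $n\ge2$, and let $F$ be semismooth at $0$ and satisfy (R3). The following are equivalent:

- (a) $\iota(F)\in\mathcal I_n$;
- (b) there is a continuous superlinear $J$, with $J$ and $J^{-1}$ bounded;
- (c) there is a continuous nonsingular $J$ on a punctured ball for which (2) is locally convergent.

**Proof.** Assume (a). By (3), $H$ does not vanish on $S^{n-1}$ and has degree $\iota(F)$. Lemma 2.2 gives $Q$ with $Q(h)h=H(h)$. For $J(x)=Q(x/\|x\|)$, we have $J(x)x-F(x)=o(\|x\|)$, which proves (b). Clearly, (b) implies (c).

Assume (c). Put $T(x)=x-J(x)^{-1}F(x)$ and $T(0)=0$. Local convergence makes $T$ continuous at $0$ as well. Choose a closed ball $B$ about $0$ from which all orbits are defined and converge to $0$. Choose an open ball $B'$ about $0$ from which all orbits stay in $\frac12B$.

Each point of $B$ has a neighborhood in $B$ which some iterate of $T$ maps into $B'$. By compactness, $T^p(B)\subset\frac12B$ for all large $p$. Moreover, $0$ is the only fixed point of $T^p$ in $B$. Hence $\iota(\mathrm{id}-T^p)=1$. It follows that $\iota(\mathrm{id}-T)\equiv1$ modulo every large prime, so $\iota(\mathrm{id}-T)=1$.

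Since $F(x)=J(x)(x-T(x))$, Lemma 2.2 on a small sphere gives (a). □

**Corollary 2.1.** A continuous superlinear $J$ exists under (R2) for every $n$, and under (R3) for $n=1,2,4,8$. For every other $n$, the mapping

$$F(x)=(|x_1|,x_2,\dots,x_n) \tag{7}$$

satisfies (R3), but no continuous $J$ makes (2) locally convergent.

**Proof.** For $n=1$, take $J(x)=F(x)/x$. For $n\ge2$, apply Theorem 2.1. A homeomorphism has index $\pm1$, while (7) omits the direction $-e_1$ and so has index $0$. □

**Remark 2.1.** A continuous positive stepsize can be absorbed into $J$, so damping of this kind does not remove the obstruction.

## 3. Selections from the ε-Generalized Jacobian

Under (R2), the index is no obstacle. We now require in addition that $J$ be an $E$-selection.

**3.1. Elementary Cases.** The first column of the table, and the last entry of the second, have short proofs.

**Proposition 3.1.** Let $E$ be a radius function.

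- (a) If $n=1$ and (R3) holds, or $n=2$ and (R2) holds, every $E$-selection is superlinear.
- (b) For $n\ge2$, no continuous $E$-selection for (7) is superlinear.
- (c) For $n\ge3$, some piecewise linear homeomorphism has an $E$-selection which is not superlinear.

**Proof.** (a) Put $h=x/\|x\|$ and $v=F(x)/\|x\|$. By Lemma 2.1, $Uh=v+o(1)$ uniformly for $U\in\partial_{E(\|x\|)}F(x)$. For $n=1$, this bounds $U^{-1}$. For $n=2$, write $U$ as a convex combination $\sum\alpha_iV_i$, where $V_i\in\partial_BF(y_i)$ and $\|y_i-x\|\le E(\|x\|)$. Let $h'$ be $h$ rotated by $\pi/2$. Then

$$\det U=\det[v,Uh']+o(1)=\sum\alpha_i\det V_i+o(1).$$

The determinants on the right have one sign and modulus at least $L^{-2}$. Hence $U^{-1}$ is bounded.

(b) The determinant of a selection is $\pm1$ at $\pm\rho e_1$ for small $\rho$. It therefore vanishes somewhere on the sphere of radius $\rho$.

(c) We use a variant of Kummer's example. The mapping

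$$g(y_1,y_2)=\big(y_1+|y_2|,\ y_2+\big|y_1+|y_2|\big|\big)$$

is a composition of two invertible piecewise linear shears. Among its Jacobians are $\begin{bmatrix}1&1\\-1&0\end{bmatrix}$ and $\begin{bmatrix}1&-1\\1&0\end{bmatrix}$, whose mean is singular. For $F(x)=(g(x_1,x_2),x_3,\dots,x_n)$, every $\partial F(\rho e_3)$ thus contains a singular matrix. □

**3.2. Continuous Selections in Three Variables.** By Lemma 2.1, all admissible matrices nearly agree in the radial direction. For $n=3$, it remains to control them on a plane. We do this by following the average angle through which $F$ turns that plane.

Let $Y,Z$ be oriented Euclidean planes. Let $\gamma$ map the unit circle of $Y$ continuously into $Z\setminus\{0\}$, with winding number one. After choosing positively oriented orthonormal bases, write

$$\gamma(e^{i\varphi})=|\gamma(e^{i\varphi})|\,e^{i(\varphi+\theta(\varphi))},$$

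with $\theta$ continuous and $2\pi$-periodic. Let $\bar\theta$ be the mean of $\theta$. We call multiplication by $e^{i\bar\theta}$ the *mean rotation* of $\gamma$. It is an isometry from $Y$ to $Z$, independent of the bases and continuous in $\gamma$.

**Lemma 3.1.** Let $g$ be an orientation-preserving bi-Lipschitz homeomorphism of $R^2$ with $g(0)=0$. Suppose that $\operatorname{tr}(P\nabla g)\le0$ almost everywhere, for some symmetric positive semidefinite $P\ne0$. Then the mean rotation of $g$ on the unit circle is not the identity.

**Proof.** Let $Q=(\operatorname{tr}P)I-P$ be the adjugate of $P$. It is nonzero and positive semidefinite. For $s\ge0$, put $g_s(y)=g(y)-sQy$. Almost everywhere,

$$\det\nabla g_s=\det\nabla g-s\operatorname{tr}(P\nabla g)+s^2\det P\ge\det\nabla g.$$

Given $s_0$, there is consequently a constant $C$ such that $\|(\nabla g_s)^{-1}\|\le C$ almost everywhere for $0\le s\le s_0$.

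If such a $g_s$ is a bi-Lipschitz homeomorphism of $R^2$, its inverse has derivative bounded by $C$ almost everywhere, and hence has Lipschitz constant at most $C$. By the contraction principle, $g_{s'}$ is then also a bi-Lipschitz homeomorphism for $|s'-s|\le1/(2C\|Q\|)$. Finitely many steps lead from $0$ to $s_0$. Thus every $g_s$ is injective, and

$$g(y)\ne sQy\qquad(y\ne0,\ s\ge0). \tag{8}$$

Suppose that the mean rotation is the identity, and choose $\theta$ with mean zero. For $y=e^{i\varphi}$ with $Qy\ne0$, let $\psi(\varphi)\in(-\pi/2,\pi/2)$ be the angle from $y$ to $Qy$. Reflection in an eigenaxis of $Q$ shows that $\psi$ has mean zero. Hence $\chi=\theta-\psi$ has mean zero, and by (8) it never vanishes.

If $Q$ is nonsingular, $\chi$ is continuous on the circle, which is a contradiction. If $Q$ has rank one, $\chi$ is continuous on two open half-circles, so it is positive on one and negative on the other. At both endpoints, however, $\psi$ jumps from $-\pi/2$ to $\pi/2$ as $\varphi$ increases. Thus $\chi$ only jumps downward and cannot pass from negative to positive values. □

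**Theorem 3.1.** Let $n=3$, and let $F$ be semismooth at $0$ and satisfy (R2). For every radius function $E$, there is a continuous $E$-selection with bounded inverses near $0$. It is superlinear.

**Proof.** Multiplying $F$ by a reflection if necessary, assume that it preserves orientation. For small $x\ne0$, put

$$h_x=x/\|x\|,\qquad v_x=F(x)/\|x\|,\qquad K_x=\partial_{E(\|x\|)/2}F(x).$$

Orient the planes $h_x^\perp$ and $v_x^\perp$ by their normals $h_x$ and $v_x$. Let $\Pi_x$ be the orthogonal projection onto $v_x^\perp$. With $s_x=\|x\|E(\|x\|)$, define

$$F_x(y)=[F(x+s_xy)-F(x)]/s_x,\qquad\|y\|\le1/(2\|x\|).$$

Then $F_x$ satisfies (4), and $\nabla F_x\in K_x$ almost everywhere. Let $g_x$ be the restriction of $\Pi_xF_x$ to $h_x^\perp$.

*Step 1: Limits.* Every sequence $x\to0$ has a subsequence along which $h_x\to h$, $v_x\to v\ne0$, and $F_x\to\Phi$ locally uniformly. The gradients converge weakly on bounded sets. The limit $\Phi$ satisfies (4) on $R^3$, and it preserves orientation by stability of degree. Lemma 2.1 gives $\nabla\Phi\,h=v$, that is,

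$$\Phi(y+th)=\Phi(y)+tv.$$

Let $\Pi$ be the projection onto $v^\perp$, and let $g$ be the restriction of $\Pi\Phi$ to $h^\perp$. For $y,y'\in h^\perp$,

$$\|g(y)-g(y')\|=\min_t\|\Phi(y+th)-\Phi(y')\|\ge L^{-1}\|y-y'\|.$$

The image of $g$ is closed and, by invariance of domain, open. So $g$ is a bi-Lipschitz homeomorphism onto $v^\perp$. It fixes $0$, and it preserves orientation because $\det\nabla\Phi=\|v\|\det\nabla g$.

It follows that, for all sufficiently small $x$, the map $g_x$ is nonzero on the unit circle and has winding number one. Otherwise, a sequence of exceptions would have a subsequence converging to such a $g$. Let $R_x$ be the mean rotation of $g_x$, extended to a $3\times3$ matrix by $R_xh_x=0$. It is continuous in $x$. Along the subsequences above, it converges to the similarly extended mean rotation $R$ of $g$.

*Step 2: A positive lower bound.* Let $\mathcal P_x$ be the set of symmetric positive semidefinite $P$ with $\operatorname{tr}P=1$ and $Ph_x=0$. Define

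$$\mu(x,U)=\min_{y\perp h_x,\ \|y\|=1}(R_xy)^TUy=\min_{P\in\mathcal P_x}\operatorname{tr}(PR_x^TU).$$

This function is continuous, and concave in $U$. We claim that, for some $c>0$ and all small $x\neq0$,

$$\max_{U\in K_x}\mu(x,U)>c. \tag{9}$$

If not, the minimax theorem gives $x_j\to0$ and $P_j\in\mathcal P_{x_j}$ such that

$$\operatorname{tr}(P_jR_{x_j}^TU)\le1/j\qquad\text{for all }U\in K_{x_j}.$$

Pass to a subsequence as in Step 1, with $P_j\to P$. Weak convergence yields $\operatorname{tr}(PR^T\nabla\Phi)\le0$ almost everywhere. Since $Ph=0$ and $R^T=R^T\Pi$, the self-map $R^Tg$ of $h^\perp$ satisfies the assumptions of Lemma 3.1. But its mean rotation is the identity. This contradiction proves (9).

*Step 3: The selection.* For each small $x\neq 0$, choose $U_x\in K_x$ with $\mu(x,U_x)>c$. For all $x'$ near $x$, continuity gives

$$U_x\in\partial_{E(\|x'\|)}F(x'),\qquad\mu(x',U_x)>c.$$

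Both conditions are convex in the matrix. A partition of unity on the punctured ball therefore combines the $U_x$ into a continuous $E$-selection $J$ with $\mu(x,J(x))>c$.

Let $\tilde J=J(x)+(v_x-J(x)h_x)h_x^T$. By Lemma 2.1, $\tilde J=J(x)+o(1)$. For $y\perp h_x$ and real $t$,

$$\|\tilde J(y+th_x)\|\ge\|\Pi_xJ(x)y\|\ge c\|y\|,\qquad \|\tilde J(y+th_x)\|\ge|t|/L-L\|y\|.$$

These inequalities bound $\tilde J^{-1}$ uniformly. Hence $J(x)^{-1}$ is bounded for small $x$, and Lemma 2.1 applies. □

**3.3. Counterexample in Four Variables.** A real $3\times3$ matrix with positive determinant has one or three positive eigenvalues, counted with multiplicity. If its trace is nonpositive, it has exactly one. That eigenvalue is then simple, so its eigenline depends smoothly on the matrix. A trace condition survives convex combinations. We therefore look for a homeomorphism with trace-free Jacobians whose eigenlines have nonzero degree over the sphere.

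Let $\sigma:R\to[0,2\pi]$ be smooth, with $\sigma=0$ on $(-\infty,1]$, $\sigma=2\pi$ on $[2,\infty)$, and $\sigma'>0$ on $(1,2)$. Put

$$r(t)=\frac1{2+\cos\sigma(t)}\exp\left(-\int_1^t\frac{2-2\cos\sigma(s)}{s\,(2+\cos\sigma(s))}\,ds\right),\qquad w=-re^{i\sigma}=u+iv,$$

where the integrand is taken to be zero outside $[1,2]$. Write points of $R^3$ as $(\xi,z)$, with $\xi$ complex and $z$ real, and define

$$G(\xi,z)=\big(w(t)\xi,\ 2r(t)z\big),\qquad t=z/|\xi|. \tag{10}$$

On each of the cones $z\le|\xi|$ and $z\ge2|\xi|$, this is a positive multiple of the linear map $\operatorname{diag}(-1,-1,2)$. This also defines $G$ on the axis $\xi=0$.

**Lemma 3.2.** The mapping $G$ is a positively homogeneous bi-Lipschitz homeomorphism of $R^3$. Away from $0$, it is smooth, with $\operatorname{tr}\nabla G=0$ and $\det\nabla G=2r^3>0$.

**Proof.** If $(\tilde\xi,\tilde z)=G(\xi,z)$, then $t=\tilde z/(2|\tilde\xi|)$, $\xi=\tilde\xi/w(t)$, and $z=\tilde z/(2r(t))$. Thus $G$ is bijective. Both $G$ and its inverse are homogeneous and smooth away from $0$, hence Lipschitz.

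The mapping commutes with the rotations $\Omega_\varphi$ about the third axis. It is therefore enough to compute $A=\nabla G(1,0,t)$. With $a_t=(1,0,t)^T$,

$$Aa_t=\begin{bmatrix}u\\v\\2rt\end{bmatrix},\qquad Ae_2=\begin{bmatrix}-v\\u\\0\end{bmatrix},\qquad Ae_3=\begin{bmatrix}u'\\v'\\2r+2tr'\end{bmatrix}. \tag{11}$$

Since $u^2+v^2=r^2$,

$$\det A=(2r+2tr')r^2-2rt(uu'+vv')=2r^3.$$

Using $e_1=a_t-te_3$, we also obtain

$$\operatorname{tr}A=2u-tu'+2r+2tr'=2r(1-\cos\sigma)+t\,[r(2+\cos\sigma)]'.$$

This vanishes by the definition of $r$. □

**Lemma 3.3.** There is $\delta>0$ with the following property. Let $A$ be a continuous $3\times3$ matrix function on the closed unit ball of $R^3$. If $\operatorname{tr}A\le0$ throughout and $\|A-\nabla G\|\le\delta$ on $S^2$, then $A$ is singular somewhere.

**Proof.** Since $S^2$ is simply connected, there is a smooth unit eigenvector $p(h)$ for the positive eigenvalue $\lambda(h)$ of $\nabla G(h)$, $h\in S^2$. We first show that $\deg p=\pm1$.

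On the meridian $h=a_t/\|a_t\|$, write

$$p=\alpha(t)a_t+\beta(t)e_2+m(t)e_3.$$

By (11), the first two components of the eigenvalue equation read

$$(w-\lambda)(\alpha+i\beta)+mw'=0. \tag{12}$$

For $t\le1$ and for $t\ge2$, we have $p=\pm e_3$ and $m=\pm1$. If $m(t)=0$, then (12) gives $w=\lambda>0$. This happens only at the unique point $t_0$ with $\sigma(t_0)=\pi$.

At $t_0$, (11) shows that $e_2$ has eigenvalue $r>0$. Thus, at this point,

$$\alpha=m=v=0,\qquad\beta=\pm1,\qquad u=\lambda=r.$$

The real part of (12) is $(u-\lambda)\alpha-v\beta+mu'=0$. Differentiating it at $t_0$ gives

$$m'u'=v'\beta=r\sigma'\beta\ne0.$$

So $m$ has exactly one zero, and that zero is simple. Consequently, the values $\pm e_3$ of $p$ at the two poles are opposite.

By symmetry and continuity in $\varphi$, we have $p(\Omega_\varphi h)=\Omega_\varphi p(h)$. In the coordinates $(\varphi,t)$, it follows that $\partial_\varphi p=e_3\times p$ and $p^T(\partial_\varphi p\times\partial_tp)=\partial_tp_3$. Hence

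$$\deg p=\frac1{4\pi}\int_0^{2\pi}\!\!\int_{-\infty}^{\infty}\partial_tp_3\,dt\,d\varphi=\frac{p_3(e_3)-p_3(-e_3)}2=\pm1.$$

Choose $\delta$ so that every matrix within $\delta$ of some $\nabla G(h)$ has positive determinant. Suppose that $A$ is nowhere singular. Then $\det A>0$ on the ball. Extend $A$ to the ball of radius $2$ by

$$A((1+s)h)=(1-s)A(h)+s\nabla G(h),\qquad h\in S^2,\ 0\le s\le1.$$

The determinant stays positive and the trace stays nonpositive. Since the ball is simply connected, the positive eigenvalue has a continuous unit eigenvector on it. On the boundary, this eigenvector equals $p$ or $-p$. Thus $\deg p=0$, a contradiction. □

A hemisphere in $R^4$ is a three-dimensional ball. The fourth equation below uses strict convexity of the Euclidean ball to force the boundary condition of Lemma 3.3 on the equator.

**Theorem 3.2.** For every $n\ge4$, there are a positively homogeneous piecewise linear homeomorphism $F$ of $R^n$ and a constant $c>0$ with the following properties.

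- (a) For every radius function $E$, every continuous $E$-selection is singular at some point of every sufficiently small sphere about $0$.
- (b) Let $J$ be continuous on a sphere $\|x\|=\rho$, with $J(x)\in\partial_{\epsilon(x)}F(x)$ for arbitrary numbers $\epsilon(x)\ge0$. Then, at some point of that sphere, either $J(x)$ is singular or
$$\|x-J(x)^{-1}F(x)\|>c\|x\|.$$

**Proof.** Let $\Lambda$ be a Lipschitz constant of $\nabla G$ on $S^2$. Choose $\eta>0$ so that

$$2\eta\operatorname{Lip}(G^{-1})<1,\qquad2\eta+\Lambda\sqrt{6\eta}\le\delta. \tag{13}$$

Triangulate the boundary of $[-1,1]^3$ by halving the squares of a uniform grid. Interpolate $G$ and $\|\cdot\|$ linearly on the cone over each triangle, obtaining continuous piecewise linear maps $\hat G$ and $\nu$.

Their gradients converge uniformly to those of the original functions as the grid is refined. Indeed, along the two legs of a triangle, the derivatives of an interpolant are difference quotients. Along the position vector of a vertex, the derivative agrees with that of the original function at the vertex, by Euler's identity. These three directions form a uniformly conditioned basis. We may therefore assume that, inside every cone,

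$$\|\nabla\hat G(y)-\nabla G(y)\|\le\eta,\qquad\big\|\nabla\nu(y)-y/\|y\|\big\|\le\eta.$$

In particular, $|\nu-1|\le\eta$ on $S^2$.

Put $\tilde G(y)=\hat G(y)-\eta y$. Then $\operatorname{tr}\nabla\tilde G\le0$ and $\operatorname{Lip}(\tilde G-G)\le2\eta$. By (13) and the contraction principle, $\tilde G$ is a bi-Lipschitz homeomorphism. So is

$$F(y,x_4,\dots,x_n)=\big(\tilde G(y),\ x_4+\nu(y),\ x_5,\dots,x_n\big),\qquad y\in R^3. \tag{14}$$

Choose a unit vector $h_i$ inside the $i$th cone, and put $V_i=\nabla F(h_i,0)$. Then $\partial F(0)=\operatorname{conv}\{V_i\}$, and this set contains every $\partial_\epsilon F(x)$. For $U\in\partial F(0)$, the leading $3\times3$ block of $U$ has nonpositive trace and the same determinant as $U$.

We claim that a continuous function $J$ from the sphere $\|x\|=\rho$ into $\partial F(0)$ is singular somewhere whenever

$$\|J(x)x-F(x)\|\le\eta\|x\|\qquad\text{on that sphere}. \tag{15}$$

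For $\|y\|\le1$, let $A(y)$ be the leading block of $J$ at the point

$$\rho\big(y,\sqrt{1-\|y\|^2},0,\dots,0\big).$$

Fix $h\in S^2$, and write $J(\rho h,0)$ as a convex combination $\sum\alpha_iV_i$. The fourth component of (15) gives

$$\Big|\sum\alpha_i\nabla\nu(h_i)^Th-\nu(h)\Big|\le\eta.$$

Hence $\sum\alpha_ih_i^Th\ge1-3\eta$, or equivalently, $\sum\alpha_i\|h_i-h\|^2\le6\eta$. Therefore

$$\|A(h)-\nabla G(h)\|\le2\eta+\Lambda\sum\alpha_i\|h_i-h\|\le2\eta+\Lambda\sqrt{6\eta}\le\delta.$$

Lemma 3.3 proves the claim.

By Lemma 2.1, an $E$-selection satisfies (15) on all small spheres. This gives (a). For (b), put $c=\eta/\max_i\|V_i\|$. If $J$ were nonsingular with $\|x-J(x)^{-1}F(x)\|\le c\|x\|$ on the whole sphere, then (15) would hold, contradicting the claim. □

The example also limits the consistently approximated Jacobians of Ref. 4, which need only approach the generalized Jacobian.

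**Corollary 3.1.** Let $F$ be given by (14). If $J$ is continuous and superlinear, and $\operatorname{dist}(J(x),\partial F(0))\to0$ as $x\to0$, then

$$\max_{\|x\|=\rho}\|J(x)^{-1}\|\to\infty\qquad\text{as }\rho\to0.$$

**Proof.** Let $U(x)$ be the point of $\partial F(0)$ nearest to $J(x)$ in the Frobenius norm. It is continuous, and $U-J=o(1)$. Since $J$ is bounded near $0$, (5) shows that $U$ satisfies (15) on all small spheres. Thus $U$ is singular at a point of each such sphere. At that point, $\|J^{-1}\|\ge1/\|J-U\|$. □

## 4. Examples

**Example 4.1.** Consider the linear complementarity problem

$$x\ge0,\qquad Mx\ge0,\qquad x^TMx=0,\qquad M=\operatorname{diag}(-1,1,\dots,1).$$

Its usual reformulation is $F(x)=\min\{x,Mx\}=(-|x_1|,x_2,\dots,x_n)$. The method of Ref. 3 solves it in one step from every point. The index is $0$. By Theorem 2.1 and Corollary 2.1, a locally convergent iteration (2) with continuous $J$ exists if and only if $n=1,2,4,8$.

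**Example 4.2.** Let $\xi=x_1+ix_2$ and $F(x)=(\xi^2/|\xi|,x_3,\dots,x_n)$, extended by continuity to $\xi=0$. Every matrix of $\partial_BF(0)$ has determinant $2$, and $\iota(F)=2$. A locally convergent iteration with continuous $J$ exists if and only if $n=2,4,8$. Thus the obstruction persists when all limiting Jacobians have the same orientation.

**Example 4.3.** The constructions in Theorems 2.1 and 3.1 use the position of the zero, so they are existence results. For $n=1,2,4,8$, there is a formula which does not. Assume (R3). Let $W(x)$ be the mean of $(\nabla F)^{-1}$ over the cube with center $x$ and half-side $\|F(x)\|^2$, and put $d(x)=W(x)F(x)$. This is continuous for small $x\ne0$, and Lemma 2.1 gives $d(x)=x+o(\|x\|)$.

Identify $R^n$ with the real numbers, complex numbers, quaternions, or octonions, and define

$$J(x)y=\big(F(x)\,d(x)^{-1}\big)\,y.$$

Then $J(x)$ is $\|F(x)\|/\|d(x)\|$ times an orthogonal matrix. The identity $(ab^{-1})b=a$ holds in all four algebras, so $J(x)^{-1}F(x)=d(x)$. Hence $J$ is continuous and superlinear.

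The step $x\mapsto x-d(x)$ itself is continuous and superlinearly convergent in every dimension, although $W(x)$ may be singular. What Corollary 2.1 and Theorem 3.2 rule out is obtaining such a step by inverting a continuous matrix function, respectively an arbitrary one and one drawn from the ε-generalized Jacobians.

## References

1. CLARKE, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

2. QI, L., and SUN, J., *A Nonsmooth Version of Newton's Method*, Mathematical Programming, Vol. 58, pp. 353–367, 1993.

3. QI, L., *Convergence Analysis of Some Algorithms for Solving Nonsmooth Equations*, Mathematics of Operations Research, Vol. 18, pp. 227–244, 1993.

4. XU, H., and CHANG, X. W., *Approximate Newton Methods for Nonsmooth Equations*, Journal of Optimization Theory and Applications, Vol. 93, pp. 373–394, 1997.

5. CHEN, X., QI, L., and SUN, D., *Global and Superlinear Convergence of the Smoothing Newton Method and Its Application to General Box Constrained Variational Inequalities*, Mathematics of Computation, Vol. 67, pp. 519–540, 1998.

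6. KUMMER, B., *Lipschitzian Inverse Functions, Directional Derivatives, and Applications in $C^{1,1}$ Optimization*, Journal of Optimization Theory and Applications, Vol. 70, 1991.

7. GOWDA, M. S., *Inverse and Implicit Function Theorems for H-Differentiable and Semismooth Functions*, Optimization Methods and Software, Vol. 19, pp. 443–461, 2004.

8. KONDO, K., and TANAKA, M., *Approximations of Lipschitz Maps via Immersions and Differentiable Exotic Sphere Theorems*, arXiv:1408.6036.

9. CAMPBELL, D., D'ONOFRIO, L., and VÍTEK, T., *Diffeomorphic Approximation of Piecewise Affine Homeomorphisms*, arXiv:2507.02854, 2025.

10. BROCKETT, R. W., *Asymptotic Stability and Feedback Stabilization*, Differential Geometric Control Theory, Birkhäuser, Boston, pp. 181–191, 1983.

11. BOTT, R., and MILNOR, J., *On the Parallelizability of the Spheres*, Bulletin of the American Mathematical Society, Vol. 64, pp. 87–89, 1958.

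12. KERVAIRE, M. A., *Non-Parallelizability of the n-Sphere for n > 7*, Proceedings of the National Academy of Sciences of the USA, Vol. 44, pp. 280–283, 1958.

13. DOLD, A., *Fixed Point Indices of Iterated Maps*, Inventiones Mathematicae, Vol. 74, pp. 419–435, 1983.
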